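# Efficient online learning of binary relations with few row types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system gets little feedback from each user, so it has to share information among similar users. Goldman, Rivest and Schapire introduced a worst-case model of this situation: an $n\times d$ sign matrix has at most $k$ distinct rows, and its entries must be predicted in an order chosen by an adversary. In exponential time, $kd+n\log_2k$ mistakes suffice. The known polynomial-time bounds charge each row about $\min\{k,\sqrt d\}$ mistakes. We ask how far a large number of rows can lower this charge. For every fixed integer $t\ge1$, we give a deterministic polynomial-time algorithm that makes $O(k^{1/t}(n+d^t\log d))$ mistakes. It tolerates arbitrary label noise, and it yields regret bounds for matrices whose rows lie in a union of subspaces. Under a hardness conjecture for noisy planted constraint satisfaction, no efficient learner attains the exponential-time bound, and our exponents are optimal among efficient noise-tolerant learners.

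## 1 Introduction

Many prediction systems serve a population much larger than their catalogue. Each user responds to only a few items, and those items are rarely a random sample, since they depend on the user's taste and on earlier recommendations. If users fall into a few types, most of what can be known about a new user has already been revealed by others. This raises a basic question: *how many mistakes per user must an efficient learner make, when it knows neither the types nor who belongs to them?*

We study this question in the model of Goldman et al. (1993). Rows are users and columns are items. An unknown matrix in $\{\pm1\}^{n\times d}$ has at most $k$ distinct rows. An adversary names one entry at a time, and the learner predicts it before seeing its value.

If computation is free, the halving algorithm makes at most $kd+n\log_2k$ mistakes, which is essentially optimal. It pays once for each type and then $\log_2k$ for each row. In polynomial time, the best bounds we know of are $O(kd+n\sqrt{d\log k})$ (Goldman and Warmuth, 1995) and $\tilde O(k(n+d))$ (Herbster et al., 2016). For $k\le\sqrt d$, the cost of a row is thus exponentially larger than under halving. Section 6 gives a fuller comparison.

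We show that each additional factor of $d$ in the number of rows lowers the exponent of $k$.

**Corollary 1.1** (Consequence of Theorems 1 and 3, informal). *For every fixed integer $t\ge1$, a deterministic polynomial-time learner makes*
$$O\big(k^{1/t}(n+d^t\log d)\big)$$
*mistakes, plus at most four for each corrupted label. If noisy planted constraint satisfaction is hard (Conjecture 1), then:*

- *no polynomial-time learner makes $O(kd+n\log k)$ mistakes, even without corruptions;*
- *a noise-tolerant polynomial-time learner whose additive term grows as $d^s$, with $s<t+1$, must pay $\Omega(k^{1/t})$ per row.*

The learner maintains a matrix built from products of labels that share a row. It predicts so that its own mistakes look random to a spectral test on this matrix. The potential function comes from matrix concentration (Tropp, 2012; Foster et al., 2018). The main new step is a deterministic inequality that turns this potential into a bound on moments of order $2t$, however the adversary chooses the entries.

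## 2 Problem formulation and notations

### 2.1 Review of online matrix prediction

In round $\tau=1,\dots,T$, the adversary presents an entry $(j_\tau,i_\tau)\in[n]\times[d]$. The learner predicts $\hat y_\tau$ and then sees a label $y_\tau\in\{\pm1\}$. The adversary may adapt to the learner and may interleave the rows in any way.

When $\hat y_\tau\in\{\pm1\}$, we count the *mistakes* $\hat y_\tau\ne y_\tau$. When $\hat y_\tau\in[-1,1]$, we measure the *regret* against a matrix $X\in[-1,1]^{n\times d}$ under the absolute loss:
$$\mathrm{Reg}(X)=\sum_{\tau=1}^T y_\tau\,(X_{j_\tau i_\tau}-\hat y_\tau).$$

### 2.2 Matrices with few row types

A *$k$-type matrix* is a sign matrix with at most $k$ distinct rows. A sequence has *$E$ corruptions* if some $k$-type matrix agrees with all but at most $E$ of its labels. It is *noiseless* if this holds with $E=0$.

Our regret bound covers a larger class. For $\gamma\ge1$, let $\mathcal M(k,\gamma)$ consist of the matrices $X\in[-1,1]^{n\times d}$ of the form
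$$X_{ji}=\langle u_j,v_{\pi(j),i}\rangle,\qquad \pi:[n]\to[k],\quad \|u_j\|_2\le\gamma,\quad\|v_{c,i}\|_2\le1 .$$
That is, the rows split into $k$ unknown groups, each of max-norm at most $\gamma$. Every $k$-type matrix is in $\mathcal M(k,1)$. By Fact D.3, $\mathcal M(k,\sqrt r)$ contains every matrix in $[-1,1]^{n\times d}$ whose rows lie in a union of $k$ subspaces of dimension $r$.

**Notations.** We assume $d\ge2$ and fix an integer $t\ge1$. Let $\mathcal I$ be the family of nonempty subsets of $[d]$ of size at most $t$, and set
$$D=|\mathcal I|\le d^t,\qquad N=n+tD\ln D .$$
The standard basis of $\mathbb R^{\mathcal I}$ is $(\mathbf e_I)$. For a vector $x$, write $x_I=\prod_{i\in I}x_i$. For $x\in\{\pm1\}^d$, let $\phi(x)=(x_I)_{I\in\mathcal I}$, so that $\|\phi(x)\|_2^2=D$. The elementary symmetric polynomials are $H_a(z)=\sum_{|J|=a}z_J$, with $H_0=1$. For a symmetric matrix $Y$, let
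$$\Phi(Y)=\ln\operatorname{tr}\exp(Y)\ \ge\ \lambda_{\max}(Y).$$
We set $\binom pa=0$ unless $0\le a\le p$.

## 3 Algorithm

The algorithm has three parts: *blocks*, a *moment matrix*, and a *prediction* rule. It never estimates the types or clusters the rows.

### 3.1 Intuitions behind the algorithm design

The outline below is made precise in Section 5.

> **Algorithm 1**
>
> 1. *Blocks.* Record the entries on which a mistake was made. Cut the recorded entries of each row into consecutive blocks of length $L$.
> 2. *Moment matrix.* Maintain one $D\times D$ matrix $Y$, shared by all rows, that accumulates products of labels from a common block.
> 3. *Prediction.* Predict the label whose recording would give the larger value of $\Phi(Y)$.

**Blocks.** For a block $b$ with columns $i_1,\dots,i_p$ and labels $y_1,\dots,y_p$, define its correlation with $x\in\{\pm1\}^d$ as
$$S_b(x)=\sum_{h=1}^p y_h x_{i_h}.$$
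Suppose a noiseless sequence produces $B$ full blocks. Some type $x$ agrees with at least $B/k$ of them, so $\sum_bS_b(x)^{2t}\ge BL^{2t}/k$. If the labels were fair coins and $B$ were large, this sum would be at most $B\cdot O(tL)^t$ for every $x$. The two bounds conflict once $L\gg tk^{1/t}$. Hence there cannot be many blocks that look random in this sense.

**Moment matrix.** We cannot afford to maximize $\sum_bS_b(x)^{2t}$ over all $x$, so we bound it by the quadratic form $\phi(x)^\top Y\phi(x)$. The obstacle is that the adversary chooses each column after seeing the earlier labels. It can use this freedom to align the updates of different blocks and make their variance large in operator norm. We therefore evaluate the variance only at the vectors $\phi(x)$. There, the identity $x_i^2=1$ removes its dependence on the new column, and suitable weights absorb what remains.

**Prediction.** On a mistake, the label is the opposite of the prediction. So the learner decides which label gets recorded, although the adversary decides whether anything is recorded. At least one of the two labels does not increase $\Phi(Y)$, and the learner predicts so that only such a label can be recorded.

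## 4 Main results

We make one assumption throughout.

**Assumption 1.** No entry is presented twice.

For noiseless sequences this loses no generality, because the learner can memorize past labels. The three theorems below are proved in Appendices A, B and C.

### 4.1 Mistake bound

**Theorem 1** (Mistakes). *Let $t\ge1$ and $L=\lceil400\,t\,k^{1/t}\rceil$. On every sequence with $E$ corruptions, the sign version of Algorithm 3 makes at most*
$$4E+L\,(n+tD\ln D)$$
*mistakes. Each round uses a constant number of products and eigenvalue computations on $D\times D$ matrices.*

**Remark 4.1** (Dependency on $n$). If $n\ge t^2d^t\ln d$, the noiseless bound is $O(tk^{1/t}n)$. Since then $D=O(n)$, the running time is polynomial in $n$, with an exponent independent of $t$. Thus polynomially many rows give $O(k^\alpha)$ mistakes per row, for any fixed $\alpha>0$. With $t=\lceil\ln k\rceil$, we reach the optimal $O(\log k)$ per row from $d^{O(\log k)}$ rows.

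**Remark 4.2** (Dependency on $d$). When $n=k=d^t$, every sign matrix has at most $k$ types. Any deterministic learner can then be forced to make $nd=\frac12k^{1/t}(n+d^t)$ mistakes. So for fixed $t$, Theorem 1 is within a factor $O(\log d)$ of the best bound of the form $f(k)(n+d^t)$, even with unlimited computation.

**Remark 4.3** (Fewer than $d^2$ rows). Split the columns into $\lceil d/\sqrt n\rceil$ parts of nearly equal size, and run a separate copy with $t=2$ on each part. This gives $\tilde O(\sqrt k\,(n+d\sqrt n))$ mistakes on noiseless sequences. For $n=d^{7/4}$ and $k=d^{1/2}$, it is $\tilde O(d^{3/8})$ per row, while the earlier bounds give $\tilde O(d^{1/2})$.

### 4.2 Regret

The same matrix lets us compete with $\mathcal M(k,\gamma)$ on arbitrary labels.

**Theorem 2** (Regret). *Let $t\ge1$ and $L=\max\{t,\lceil T/N\rceil\}$. On every sequence of length $T$, the real-valued version of Algorithm 3 satisfies*
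$$\max_{X\in\mathcal M(k,\gamma)}\mathrm{Reg}(X)\ \le\ 57\,\gamma\sqrt{t\,k^{1/t}\,(n+tD\ln D)\,T}.$$

**Remark 4.4** (Unions of subspaces). For rows in a union of $k$ subspaces of dimension $r$, with $t$ fixed and $n\ge d^t\ln d$, the regret is $O(\sqrt{k^{1/t}rnT})$. No incoherence or separation is required. Treating the matrix as having rank $kr$ gives $\tilde O(\sqrt{krnT})$ (Hazan et al., 2012).

**Remark 4.5** (Other losses). For convex $1$-Lipschitz losses on $[-1,1]$, take a subgradient $g_\tau\in[-1,1]$ at $\hat y_\tau$, and give the algorithm a random sign $y_\tau$ with mean $-g_\tau$. Against any fixed $X$, the expected excess loss is at most $\mathbb E\sum_\tau g_\tau(\hat y_\tau-X_{j_\tau i_\tau})=\mathbb E\,\mathrm{Reg}(X)$. So the same bound holds in expectation.

### 4.3 Lower bounds for efficient learners

The lower bounds in this subsection are conditional. Call $C\subseteq\{\pm1\}^\ell$ *$u$-wise uniform* if any $u$ coordinates of a uniform element of $C$ are independent fair signs, where $u\le\ell$.

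An instance on $m$ variables consists of $n$ clauses. Each clause has a uniformly random tuple $(v_1,\dots,v_\ell)$ of distinct variables and signs $(y_1,\dots,y_\ell)$. We compare two distributions.

- *Null.* All signs are independent and uniform.
- *Planted.* A uniform $\sigma\in\{\pm1\}^m$ is drawn once. Each clause independently draws a uniform $c\in C$ and sets $y_p=c_p\,\xi_p\,\sigma_{v_p}$. The noise signs $\xi_p$ are independent and equal $-1$ with probability $\eta$.

**Conjecture 1** (Noisy planted constraint satisfaction). *Fix $u\ge2$, a $u$-wise uniform set $C$, and $1\le s<(u+1)/2$. Let $n=O(m^s)$. No randomized polynomial-time test distinguishes the two distributions with advantage $1/2$ for all large $m$, when*

*(i) $\eta\in(0,1/2)$ is any constant; or, more strongly,*

*(ii) $\eta=m^{-\delta}$, for some $\delta>0$ depending only on $u$ and $s$.*

For parity constraints, this is the hardness of sparse noisy parity (Alekhnovich, 2003; Applebaum et al., 2010). For general $C$, lower bounds with the exponent $(u+1)/2$ are proved for statistical algorithms (Feldman et al., 2015) and for sum-of-squares refutation (Kothari et al., 2017). Barak et al. (2013) proposed a refutation version for linearly many clauses.

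Call a learner *efficient* if, for each fixed $k$, it runs in time polynomial in $n$ and $d$. It may be randomized, in which case its guarantees are in expectation.

**Theorem 3** (Lower bounds). *Let $f,g:\mathbb N\to[1,\infty)$ be arbitrary functions, and consider an efficient learner.*

*(a) Assume Conjecture 1(i). If the learner makes at most $f(k)n+g(k)d$ mistakes on all noiseless sequences, then $f(k)=\Omega(k)$.*

*(b) Assume Conjecture 1(i). Let $t\ge1$ be an integer and let $1\le s<t+1$. Suppose the learner makes at most $f(k)n+g(k)(d^s+E)$ mistakes on all sequences with $E$ corruptions, or has regret at most $\sqrt{(f(k)n+g(k)d^s)T}$ against all $k$-type matrices. Then $f(k)=\Omega(k^{1/t})$.*

*(c) Assume Conjecture 1(ii). For every $s\ge1$ there is $\alpha>0$ such that a bound of $f(k)n+g(k)d^s$ mistakes on all noiseless sequences forces $f(k)=\Omega(k^\alpha)$.*

Part (a) rules out the halving bound. Part (b) matches Theorems 1 and 2: for non-integer $s>1$, the best cost per row of an efficient noise-tolerant learner is $\Theta(k^{1/\lfloor s\rfloor})$. Part (c) shows that no fixed polynomial in $d$ allows $k^{o(1)}$ per row, even without noise.

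## 5 Details of the algorithm and the analyses

This section specifies each step and states the lemmas behind Theorems 1 and 2.

### 5.1 Blocks and the moment matrix

Fix an integer $L\ge t$. For $0\le a\le t$ and $0\le p\le L$, define
$$w_{a,p}=\frac1{3t}\Big(1+\frac1{2t}\Big)^{t-a}\Big(1+\frac1{2L}\Big)^{L-p}\,\frac{\binom{L-p}{t-a}}{\binom Lt},\tag{1}$$
and put $w_{t+1,p}=0$. The binomial ratio accounts for the unfilled positions of a block. The two geometric factors pay for the variance of the updates, and their product lies in $[1,3]$.

Initially $Y=0\in\mathbb R^{\mathcal I\times\mathcal I}$, and each row has one empty open block.

> **Algorithm 2: Candidate updates**
>
> **Input:** an entry $(j,i)$, and the open block $(i_1,y_1),\dots,(i_p,y_p)$ of row $j$, where $p<L$
>
> **compute** for all $a\in[t]$, writing $I(J)=\{i_h:h\in J\}$,
> $$q_a\gets\sum_{J\subseteq[p],\,|J|=a}y_J\,\mathbf e_{I(J)},\qquad f_a\gets\sum_{J\subseteq[p],\,|J|=a-1}y_J\,\mathbf e_{I(J)\cup\{i\}}$$
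> **compute** $A\gets\sum_{a=1}^t w_{a,p+1}\,(q_af_a^\top+f_aq_a^\top)$
>
> **Output:** $Y^{y}=Y+yA-\frac12A^2$ for $y\in\{\pm1\}$

To *record* the entry with label $y$, we set $Y\gets Y^y$ and append $(i,y)$ to the open block of row $j$. If that block reaches length $L$, we close it and open an empty one.

**Lemma 5.1** (Potential). *In every round, $\frac12\big(\Phi(Y^{+1})+\Phi(Y^{-1})\big)\le\Phi(Y)$.*

The next lemma is the core of the analysis. It holds for any rule that decides which entries to record.

**Lemma 5.2** (Moment certificate). *At any time, let $B$ be the number of nonempty blocks, open or closed. For every $x\in\{\pm1\}^d$,*
$$\sum_b\Big(\frac{S_b(x)^2}{4tL}\Big)^t\ \le\ 4B+3tD\,\Phi(Y).$$

**Time complexity:** given the weights, forming $A$ and $A^2$ takes $O(D^3)$ arithmetic operations.

### 5.2 From moments to matrices

Lemma 5.2 concerns one vector $x$ at a time. Passing to $k$ vectors costs only a factor $k^{1/(2t)}$. Let
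$$\lambda=2\sqrt{tL}\;k^{1/(2t)} .$$

**Lemma 5.3** (Correlation with recorded labels). *Suppose $R$ entries have been recorded, and let*
$$G=\lambda\big(5n+5R/L+3tD\,\Phi(Y)\big).$$
*Then $\sum_{\tau\text{ recorded}}y_\tau X_{j_\tau i_\tau}$ is at most $G$ for every $k$-type matrix $X$, and at most $2\gamma G$ for every $X\in\mathcal M(k,\gamma)$.*

### 5.3 Prediction

Let $U(Y)=6\gamma\lambda tD\,\Phi(Y)$, which is the part of $2\gamma G$ that depends on $Y$.

> **Algorithm 3: Prediction**
>
> In each round, compute $Y^{+1}$ and $Y^{-1}$ by Algorithm 2.
>
> **Sign version.** Predict $\hat y\in\arg\max_{y\in\{\pm1\}}\Phi(Y^y)$. Record the entry with its true label $y$ if and only if $y\ne\hat y$.
>
> **Real-valued version.** Let $\rho=\frac12\big(U(Y^{+1})-U(Y^{-1})\big)$, and predict $\rho$ clipped to $[-1,1]$. Record the entry with its true label $y$ if and only if $y\rho\le1$.

**Time complexity:** each round needs the eigenvalues of two symmetric $D\times D$ matrices with rational entries. Inverse-polynomial accuracy suffices. In the sign version, computing $\Phi$ to within $1/(2nd)$ raises the potential by at most $1$ over the whole sequence, so $\ln D$ becomes $1+\ln D$ in Theorem 1. In the real-valued version, an error of $1/T$ in $\rho$ adds at most $1$ to the regret.

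## 6 Related Work

**Table 1.** Mistake bounds for noiseless $k$-type matrices under an adversarial order, up to constant factors.

| Reference | Time | Mistakes |
|---|---|---|
| Halving (Goldman et al., 1993) | exponential | $kd+n\log k$ |
| Goldman et al. (1993) | polynomial | $kd+n\sqrt{kd}$ |
| Goldman and Warmuth (1995) | polynomial | $kd+n\sqrt{d\log k}$ |
| Herbster et al. (2016) | polynomial | $k(n+d)\log(n+d)$ |
| Theorem 1, any fixed $t$ | polynomial | $k^{1/t}(n+d^t\log d)$ |

**Learning binary relations.** Table 1 lists the earlier bounds. Goldman et al. (1993) also showed that deciding whether a partial matrix has a $k$-type completion is NP-complete. That result does not constrain learners that never form a completion, whereas Theorem 3 does. Goldman and Warmuth (1995) introduced the noisy version of the problem.

**Online matrix prediction.** The guarantees of Hazan et al. (2012) and Herbster et al. (2016) depend on a factorization norm of the whole matrix, which can be of order $\sqrt k$ for a $k$-type matrix. Foster et al. (2018) derived a trace-norm algorithm from the variance-corrected trace exponential. We take that potential, and the way it is turned into predictions, from their work. Our additions are the lifted updates, the weights (1), and Lemma 5.2. For online local learning (Christiano, 2014), Awasthi et al. (2015) gave conditional lower bounds that are polynomial in the number of labels.

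**Mixtures and high-rank completion.** Kong et al. (2020) pool products of two labels from the same task to estimate a subspace in mixed linear regression. For $t=1$, our matrix accumulates products of this kind. Eriksson et al. (2012) complete matrices drawn from a union of subspaces under uniform sampling. Ongie et al. (2021) show that a tensor lift of degree $t$ is identifiable from about $k^{1/t}r$ entries per vector, for generic subspaces and when all sampling patterns occur. None of these results allows an adversarial order. Trading moments of order $2t$ for a factor $k^{O(1/t)}$ is familiar from sum-of-squares clustering (Hopkins and Li, 2018; Kothari et al., 2018).

**Refutation and learning.** Allen et al. (2015) refute random constraint satisfaction problems by certifying that their low-order marginals are nearly uniform. Lemma 5.2 plays a similar role for constraints generated adaptively. Our reduction follows the approach of Daniely et al. (2013), in which a learner is used to tell structured labels from random ones.

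## 7 Discussion

With about $d^t$ rows, an efficient learner needs only $O(k^{1/t})$ mistakes per row, in any order of presentation. Under Conjecture 1, this trade-off is optimal for noise-tolerant learners, and the halving bound is out of reach for all efficient learners.

Several questions remain. For noiseless sequences and additive terms superlinear in $d$, Theorem 3(c) gives a polynomial lower bound but does not determine its exponent. It would also be useful to base Theorem 3 on sparse noisy parity alone, for which we have no reduction. Finally, our proof uses that the columns within a block are distinct, so it does not cover repeated entries with conflicting labels.

## References

- M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
- S. Allen, R. O'Donnell, D. Witmer. How to refute a random CSP. *FOCS*, 2015.
- N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
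- B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. *STOC*, 2010.
- P. Awasthi, M. Charikar, K. Lai, A. Risteski. Label optimal regret bounds for online local learning. *COLT*, 2015.
- B. Barak, G. Kindler, D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. *ITCS*, 2013.
- P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.
- A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.
- B. Eriksson, L. Balzano, R. Nowak. High-rank matrix completion. *AISTATS*, 2012.
- V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.
- D. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.
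- S. Goldman, R. Rivest, R. Schapire. Learning binary relations and total orders. *SIAM J. Comput.*, 1993.
- S. Goldman, M. Warmuth. Learning binary relations using weighted majority voting. *Machine Learning*, 1995.
- E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
- M. Herbster, S. Pasteris, M. Pontil. Mistake bounds for binary matrix completion. *NeurIPS*, 2016.
- S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.
- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
- P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
- P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.
- J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
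- N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.
- G. Ongie, D. Pimentel-Alarcón, L. Balzano, R. Willett, R. Nowak. Tensor methods for nonlinear matrix completion. *SIAM J. Math. Data Sci.*, 2021.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# Appendix

## A Proof of Theorem 1

On a mistake, the true label minimizes $\Phi(Y^y)$. By Lemma 5.1, recording it does not increase the potential. Hence $\Phi(Y)\le\Phi(0)=\ln D$ at all times.

Let $M$ be the number of mistakes, which equals the number of recorded entries. Let $X$ be a $k$-type matrix that disagrees with at most $E$ labels. The choice of $L$ gives $\lambda\le L/10$, so Lemma 5.3 yields
$$M-2E\ \le\sum_{\tau\text{ recorded}}y_\tau X_{j_\tau i_\tau}\ \le\ \frac L{10}\Big(5n+\frac{5M}L+3tD\ln D\Big)\ \le\ \frac M2+\frac{LN}2 .$$
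Thus $M\le4E+LN$. ∎

### A.1 Proof of Lemma 5.1

Let $y$ be a fair sign. Then $\log\mathbb E\exp(yA)=\log\cosh A\preceq A^2/2$. Applying Fact D.1 with the fixed matrix $Y-A^2/2$ gives
$$\mathbb E\operatorname{tr}\exp(Y^y)\le\operatorname{tr}\exp\big(Y-\tfrac12A^2+\log\cosh A\big)\le\operatorname{tr}\exp(Y).$$
The claim follows from concavity of the logarithm. ∎

### A.2 Proof of Lemma 5.2

Fix $x\in\{\pm1\}^d$ and write $\phi=\phi(x)$. For a block $(i_1,y_1),\dots,(i_p,y_p)$, let $z_h=y_hx_{i_h}$, and define the *energy* of the block as
$$\Psi=\sum_{a=0}^t w_{a,p}\,H_a(z)^2 .$$
We show that $\phi^\top Y\phi$ grows at least as fast as the total energy, and that the energy of a block controls $S_b(x)^{2t}$.

**Proposition A.1** (Weights). *For $0\le a\le t$ and $0\le p<L$, let*
$$\kappa_a=w_{a,p+1}+w_{a+1,p+1}+\tfrac12w_{a,p+1}^2\binom p{a-1}+\tfrac12w_{a+1,p+1}^2\binom p{a+1}.$$
*Then $\kappa_a\le w_{a,p}$.*

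*Proof.* By Vandermonde's identity,
$$\binom{L-p-1}{t-a}\binom p{a-1}\le\binom{L-1}{t-1}=\frac tL\binom Lt,\qquad\binom{L-p-1}{t-a-1}\binom p{a+1}\le\binom{L-1}{t}\le\binom Lt .$$
The geometric factors in (1) have product at most $3$. Therefore $w_{a,p+1}\binom p{a-1}\le1/L$ and $w_{a+1,p+1}\binom p{a+1}\le1/t$. It follows that
$$\begin{aligned}\kappa_a&\le\Big(1+\frac1{2L}\Big)w_{a,p+1}+\Big(1+\frac1{2t}\Big)w_{a+1,p+1}\\&\le\frac1{3t}\Big(1+\frac1{2t}\Big)^{t-a}\Big(1+\frac1{2L}\Big)^{L-p}\,\frac{\binom{L-p-1}{t-a}+\binom{L-p-1}{t-a-1}}{\binom Lt}.\end{aligned}$$
By Pascal's rule, the last expression equals $w_{a,p}$. ∎

**Proposition A.2** (One update). *If recording an entry changes the energy of its block from $\Psi$ to $\Psi'$, then $\phi^\top Y\phi$ changes by at least $\Psi'-\Psi$.*

*Proof.* Let $(i,y)$ be appended to a block of length $p$. By Assumption 1, the columns $i_1,\dots,i_p,i$ are distinct. So the vectors $q_1,\dots,q_t,f_1,\dots,f_t$ have disjoint supports, with $\|q_a\|_2^2=\binom pa$ and $\|f_a\|_2^2=\binom p{a-1}$. Hence
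$$A^2=\sum_{a=1}^tw_{a,p+1}^2\Big[\binom p{a-1}q_aq_a^\top+\binom pa f_af_a^\top\Big].$$

Write $H_a$ and $H_a'$ for the symmetric polynomials of the block before and after the update. For $a\ge1$,
$$\langle q_a,\phi\rangle=H_a,\qquad\langle f_a,\phi\rangle=x_iH_{a-1},\qquad H_a'=H_a+yx_iH_{a-1}.$$
Since $x_i^2=y^2=1$, we get
$$y\,\phi^\top A\phi=\sum_{a=1}^tw_{a,p+1}\big((H_a')^2-H_a^2-H_{a-1}^2\big),$$
$$\phi^\top A^2\phi=\sum_{a=1}^tw_{a,p+1}^2\Big[\binom p{a-1}H_a^2+\binom paH_{a-1}^2\Big].$$
Collecting the coefficient of each $H_a^2$, and using $H_0'=H_0=1$, gives
$$\phi^\top\big(yA-\tfrac12A^2\big)\phi=\Psi'-\sum_{a=0}^t\kappa_aH_a^2 .$$
By Proposition A.1, this is at least $\Psi'-\Psi$. ∎

**Proposition A.3** (Growth of $H_t$). *For $z\in\{\pm1\}^L$ with $S=\sum_hz_h$,*
$$\frac{H_t(z)^2}{\binom Lt}\ \ge\ \Big(\frac{S^2}{4tL}\Big)^t-1 .$$

*Proof.* The claim is trivial if $S^2\le4tL$. Otherwise, replacing $z$ by $-z$ if necessary, assume $S>2\sqrt{tL}$. Expanding the product and using $z_h^2=1$ gives
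$$S\,H_a=(a+1)H_{a+1}+(L-a+1)H_{a-1}\qquad(1\le a<t).$$
Thus $P_a=a!\,H_a$ satisfies $P_0=1$, $P_1=S$ and $P_{a+1}=SP_a-a(L-a+1)P_{a-1}$. If $P_a\ge(S/2)P_{a-1}>0$, then
$$P_{a+1}\ge\Big(S-\frac{2tL}S\Big)P_a\ge\frac S2P_a .$$
By induction, $H_t\ge(S/2)^t/t!$. Finally, $\binom Lt\le L^t/t!$ and $t!\le t^t$ give $H_t^2/\binom Lt\ge(S^2/(4tL))^t$. ∎

*Proof of Lemma 5.2.* An empty block has energy $w_{0,0}\le1/t$. Summing Proposition A.2 over all recorded entries gives
$$\sum_b\Psi_b\ \le\ \frac Bt+\phi^\top Y\phi\ \le\ \frac Bt+D\,\Phi(Y).\tag{2}$$

Consider a block of length $p$, and extend its vector $z$ by a uniform $\zeta\in\{\pm1\}^{L-p}$. We have $H_t(z,\zeta)=\sum_aH_a(z)H_{t-a}(\zeta)$. The variables $H_{t-a}(\zeta)$ are orthogonal, with second moments $\binom{L-p}{t-a}$. Therefore
$$3t\,\Psi_b\ \ge\ \frac{\sum_a\binom{L-p}{t-a}H_a(z)^2}{\binom Lt}=\frac{\mathbb E\,H_t(z,\zeta)^2}{\binom Lt}\ \ge\ \mathbb E\Big(\frac{(S_b(x)+\sum_h\zeta_h)^2}{4tL}\Big)^t-1\ \ge\ \Big(\frac{S_b(x)^2}{4tL}\Big)^t-1 .$$
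The last two steps use Proposition A.3 and Jensen's inequality. Summing over the blocks and applying (2) proves the lemma. ∎

### A.3 Proof of Lemma 5.3

At most $R/L$ blocks are closed and at most $n$ are open, so $B\le n+R/L$. Every real $S$ satisfies
$$|S|\le\lambda\big(1+(S/\lambda)^{2t}\big)=\lambda\Big(1+\frac1k\Big(\frac{S^2}{4tL}\Big)^t\Big).$$
Take any $x^1,\dots,x^k\in\{\pm1\}^d$. Applying Lemma 5.2 to each of them,
$$\sum_b\max_{c\in[k]}|S_b(x^c)|\ \le\ \lambda\Big(B+\frac1k\sum_{c=1}^k\sum_b\Big(\frac{S_b(x^c)^2}{4tL}\Big)^t\Big)\ \le\ \lambda\big(5B+3tD\,\Phi(Y)\big)\ \le\ G.\tag{3}$$
If $X$ has types $x^1,\dots,x^k$, then each block contributes $S_b(x^c)$ to the correlation, where $x^c$ is the type of its row. So (3) proves the first claim.

For the second claim, let $Z\in\{0,\pm1\}^{n\times d}$ hold the recorded labels, with zeros elsewhere. Let $X\in\mathcal M(k,\gamma)$ have grouping $\pi$. Applying Fact D.2 to each group gives sign vectors $x^1,\dots,x^k$ such that
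$$\sum_{j,i}Z_{ji}X_{ji}\ \le\ 2\gamma\sum_j\Big|\sum_iZ_{ji}\,x^{\pi(j)}_i\Big|\ \le\ 2\gamma\sum_b\max_{c\in[k]}|S_b(x^c)| .$$
The second step splits each row into its blocks. By (3), the right side is at most $2\gamma G$. ∎

## B Proof of Theorem 2

If $T<tN$, the regret is at most $2T\le2\sqrt{tNT}$, and the bound holds. Assume $T\ge tN$, so that $T/N\le L\le2T/N$. Fix $X\in\mathcal M(k,\gamma)$.

In a round that is not recorded, $y\rho>1$ and hence $\hat y=y$. Since $|X_{ji}|\le1$, such a round contributes at most $0$ to the regret.

In a recorded round, $y\rho\le1$ and hence $y\rho\le y\hat y$. By Lemma 5.1,
$$U(Y^y)=\tfrac12\big(U(Y^{+1})+U(Y^{-1})\big)+y\rho\ \le\ U(Y)+y\hat y .$$
So the final matrix satisfies $U(Y)\le U(0)+\sum_{\tau\text{ recorded}}y_\tau\hat y_\tau$. Combining this with Lemma 5.3,
$$\mathrm{Reg}(X)\ \le\ 2\gamma G-U(Y)+U(0)\ \le\ 2\gamma\lambda\Big(5n+\frac{5T}L+3tD\ln D\Big)\ \le\ 20\gamma\lambda N .$$
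Substituting $\lambda=2\sqrt{tLk^{1/t}}$ and $L\le2T/N$ gives $\mathrm{Reg}(X)\le40\sqrt2\,\gamma\sqrt{tk^{1/t}NT}$. ∎

## C Proof of Theorem 3

**The reduction.** Given an instance with $n$ clauses of length $\ell$ on $m$ variables, create one row for each clause and one column for each pair $(p,v)\in[\ell]\times[m]$. Thus $d=\ell m$. In the row of each clause, present the columns $(p,v_p)$ with labels $y_p$. This is a sequence of $T=n\ell$ distinct entries. Run the learner, and answer "planted" if it makes at most $T/3$ mistakes.

Under the null distribution, the number of mistakes is $\mathrm{Bin}(T,1/2)$, so the test answers "planted" with probability $o(1)$. Now suppose that

($*$) with probability $1-o(1)$ over a planted instance, the learner's expected number of mistakes is at most $T/10$.

By Markov's inequality, the test then accepts planted instances with probability at least $0.7-o(1)$. This contradicts the conjecture.

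In each part, we fix a large $k$ and take $C$ from Fact D.4, with $\ell=2^w-1$ as large as a stated constraint allows. We show that $f(k)\le\ell/100$ implies ($*$). Hence $f(k)>\ell/100$, which is the claimed bound. All parameters except $n$, $d$ and, in part (c), $\eta$ stay fixed as $m\to\infty$.

For $c\in\{\pm1\}^\ell$, define a type $x^c$ by $x^c_{(p,v)}=c_p\sigma_v$. The labels of a planted clause agree with $x^c$, for its own $c\in C$, except where $\xi_p=-1$.

**Part (a).** Take $C$ to be $3$-wise uniform, subject to $4(\ell+1)\le k$. Then $\ell=\Omega(k)$ and $2|C|\le k$. Let $\Delta=\lceil20g(k)\rceil$ and $n=\Delta m$. Then
$$f(k)n+g(k)d\le T/100+T/20\le T/10 .$$
It remains to show that the planted sequence is noiseless with probability $1-o(1)$. Choose the constant $\eta>0$ so that $2e\Delta\ell2^\ell\eta\le1/2$.

Call a clause *bad* if one of its noise signs is $-1$. Clauses are bad independently, with probability at most $\ell\eta$, and independently of their variables. All other clauses agree with the types $x^c$, $c\in C$. We will cover the bad clauses by $|C|$ further types.

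Call a nonempty set of clauses *tangled* if each member shares at least four of its columns with other members. Expose the $\ell h$ columns of a fixed set of $h$ clauses one at a time. If the set is tangled, at least $2h$ of these repeat an earlier column. For $m\ge2\ell$, each one does so with conditional probability at most $\beta_h=\min\{1,2h/m\}$. The expected number of tangled sets of bad clauses is therefore at most
$$\sum_{h\ge1}\Big(\frac{e\Delta m}h\Big)^h(\ell\eta)^h\,2^{\ell h}\beta_h^{2h}\ \le\ \sum_{h\ge1}\big(2e\Delta\ell2^\ell\eta\,\beta_h\big)^h\ \le\ \sum_{h\ge1}2^{-h}\,\frac{2h}m=\frac4m .$$

Suppose there is no such set. Repeatedly remove a bad clause that shares at most three columns with the remaining ones, and then reverse the order. Each bad clause now shares at most three columns with its predecessors.

We build $\sigma'\in\{\pm1\}^{[\ell]\times[m]}$ along this order. When a clause is reached, at most three of its columns have been assigned. By $3$-wise uniformity, some $c\in C$ satisfies $c_p\sigma'_{(p,v_p)}=y_p$ on those columns. Assign the other columns of the clause so that the same equation holds. At the end, fill any unassigned columns arbitrarily.

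Every bad clause now agrees with one of the $|C|$ types $(c_p\sigma'_{(p,v)})_{p,v}$. So the whole sequence agrees with a matrix that has at most $2|C|\le k$ types, and ($*$) holds.

**Part (b).** Take $C$ to be $(2t+1)$-wise uniform, subject to $2(\ell+1)^t\le k$. Then $\ell=\Omega(k^{1/t})$. Choose $s'\in(s,t+1)$, and let $n=\lceil m^{s'}\rceil$ and $\eta=1/(100g(k))$. The conjecture applies with $u=2t+1$, and $g(k)d^s=o(T)$.

With probability $1-o(1)$, the types $x^c$, $c\in C$, give a $k$-type matrix $X$ that disagrees with $E\le2\eta T$ labels. A learner with the stated mistake bound then errs at most $T/100+T/50+o(T)$ times in expectation.

For a learner with the stated regret bound, predict a random sign with mean $\hat y_\tau$. The expected number of mistakes is
$$E+\tfrac12\,\mathbb E\,\mathrm{Reg}(X)\le T/50+T/20+o(T).$$
In both cases ($*$) holds.

**Part (c).** Let $t=\lceil s\rceil$, $u=2t+1$ and $s'=t+1/2$. Let $\delta$ be given by Conjecture 1(ii) for $u$ and $s'$, and set $W=\lceil(s'+1)/\delta\rceil$. These numbers depend only on $s$.

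Take $C$ to be $u$-wise uniform, subject to $2(\ell+1)^{t+W}\le k$. Then $\ell=\Omega(k^\alpha)$ with $\alpha=1/(t+W)$. Let $n=\lceil m^{s'}\rceil$ and $\eta=m^{-\delta}$.

The probability that some clause has at least $W$ negative noise signs is at most $n2^\ell m^{-\delta W}=o(1)$. Otherwise, each clause agrees exactly with a type $x^{c'}$, where $c'$ differs from an element of $C$ in fewer than $W$ places. There are at most $|C|(\ell+1)^W\le k$ such types, so the sequence is noiseless. The learner then errs at most $T/100+o(T)$ times in expectation, and ($*$) holds. ∎

## D Technical definitions and facts

**Fact D.1** (Consequence of Lieb's theorem; Tropp, 2012, Corollary 3.3). *For a fixed symmetric matrix $V$ and a bounded random symmetric matrix $Z$,*
$$\mathbb E\operatorname{tr}\exp(V+Z)\le\operatorname{tr}\exp\big(V+\log\mathbb E\exp Z\big).$$
*We also use the standard fact that $V\preceq V'$ implies $\operatorname{tr}\exp V\le\operatorname{tr}\exp V'$.*

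**Fact D.2** (Grothendieck's inequality; the constant is below $2$ by Krivine, 1979). *For a real matrix $Z$ and vectors $u_j,v_i$ of Euclidean norm at most $1$,*
$$\sum_{j,i}Z_{ji}\langle u_j,v_i\rangle\le2\max_{x\in\{\pm1\}^d}\sum_j\Big|\sum_iZ_{ji}x_i\Big| .$$

**Fact D.3** (Linial et al., 2007). *A matrix of rank at most $r$ with entries in $[-1,1]$ can be written as $X_{ji}=\langle u_j,v_i\rangle$, with $\|u_j\|_2\le\sqrt r$ and $\|v_i\|_2\le1$.*

**Fact D.4** (Dual BCH codes; Alon et al., 1986). *For integers $t\ge1$ and $\ell=2^w-1\ge2t+1$, there is a $(2t+1)$-wise uniform set $C\subseteq\{\pm1\}^\ell$ with $|C|\le2(\ell+1)^t$.*
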